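# The Correlated Pseudo-Marginal Method Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated pseudo-marginal algorithm samples from a posterior distribution by using strongly correlated unbiased estimators of an intractable likelihood. For random effects models with $T$ observations, its analysis rests on a conditional central limit theorem for the loglikelihood ratio error, which Deligiannidis, Doucet and Pitt proved for three times differentiable importance weights. We give a necessary and sufficient condition for this theorem. It applies to arbitrary non-negative weights, any number of Monte Carlo samples and any reversible update of the individual auxiliary variables. We also obtain the large sample limit of the algorithm, in total variation, including cases where the condition fails. If the mean square response of the weights to a Crank–Nicolson step of size $\delta$ behaves like $\delta^s$, the limit is driven by a fractional Brownian field on the tree of proposals, and it is Markov only when $s=1$. Under boundedness and non-degeneracy conditions, the optimal cost per effective sample is of exact order $T^{(2+s)/(1+s)}$. For a threshold model, whose weights have a jump, this order is $T^{5/3}$, and a heavy-tailed Crank–Nicolson update reduces it to $O(T^{3/2}\log T)$.

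**Keywords:** Correlated random numbers; Fractional Brownian motion; Hellinger distance; Intractable likelihood; Metropolis–Hastings algorithm; Noise sensitivity; Random effects model.

## 1 Introduction

Consider a posterior density on $\Theta\subseteq\mathbb R^d$ whose likelihood cannot be evaluated but has a non-negative unbiased estimator, computed from auxiliary random variables $U$. The pseudo-marginal (PM) algorithm [2], [4] uses this estimator in a Metropolis–Hastings (MH) scheme and retains the posterior as a marginal of its target. The correlated pseudo-marginal (CPM) algorithm [7], [8] changes $U$ only slightly at each iteration, so that most of the noise cancels in the acceptance ratio.

Deligiannidis, Doucet and Pitt [8] analysed CPM for random effects models with $T$ observations and $N$ importance samples per observation. Their main theorem [8, Theorem 3] states that the loglikelihood ratio error is asymptotically $\mathcal N(-\kappa^2/2,\kappa^2)$, conditionally on the data and on the current value of $U$. The conditioning on $U$ makes successive errors asymptotically independent, so the rescaled chain converges to the penalty method of [6]; see [8, Theorem 4]. Tuning rules and a cost of order $T^{3/2}$ are then derived in [8] by a partly heuristic argument.

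The proof of this central limit theorem (CLT) uses Itô's formula, derivatives of the weights up to third order and negative moments of the estimator. It therefore excludes threshold models, frequency simulators and approximate Bayesian computation with an indicator kernel. In all of these the weights are discontinuous, and they may vanish.

We replace these hypotheses by a condition which is necessary and sufficient. Apart from a calibration and a Lindeberg condition, it requires two updates of $U$ to produce twice the squared Hellinger displacement of one update. The theorem of [8] follows without any hypothesis on second or third derivatives. For weights with a jump the condition fails, and a fixed fraction of the variance of the error can be predicted from $U$. We determine the limit of the chain in this case too, obtaining a family of non-Markov processes which connects the penalty method to the limit of the PM algorithm. Rough weights also raise the exponent of the cost. We find this exponent and show, in a threshold model, that another update of $U$ removes the loss up to a logarithm.

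Section 2 describes the algorithm and related work. Section 3 contains the limit theorems for the loglikelihood ratio error. Section 4 treats the limit of the chain and its cost, Section 5 works out the threshold model, and Section 6 lists what remains open. The proofs are collected in the Supplementary Material.

## 2 Correlated pseudo-marginal schemes for random effects models

### 2.1 The algorithm

Let $Y_1,Y_2,\dots$ be i.i.d. observations, $\pi_T$ the posterior density given $Y_{1:T}$, and $\varphi$ the standard normal distribution on $\mathbb R^p$. An importance weight divided by the likelihood it estimates is a jointly measurable function $\varpi_\theta(y,u)\ge0$ with $\int\varpi_\theta(y,u)\varphi(\mathrm du)=1$. With $N=N_T$ samples per observation, put
$$
W_t(\theta,U)=\frac1N\sum_{i=1}^N\varpi_\theta(Y_t,U_{t,i}),\qquad W(\theta,U)=\prod_{t=1}^TW_t(\theta,U).
$$
The extended target is $\bar\pi(\mathrm d\theta,\mathrm du)=\pi_T(\theta)W(\theta,u)\,\mathrm d\theta\,m(\mathrm du)$, where $m=\varphi^{\otimes NT}$.

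Let $\upsilon$ be a symmetric density on $\mathbb R^d$ and let $K=K_T$ be a $\varphi$-reversible Markov kernel. The CPM kernel $Q$ moves from $(\theta,U)$ as follows.

1. Set $\theta'=\theta+\xi/\sqrt T$, where $\xi\sim\upsilon$.
2. Draw $U'_{t,i}\sim K(U_{t,i},\cdot)$, independently over $t$ and $i$.
3. Accept $(\theta',U')$ with probability $1\wedge\dfrac{\pi_T(\theta')W(\theta',U')}{\pi_T(\theta)W(\theta,U)}$.

We write $q(\theta,\theta')$ for the proposal density in step 1, and $Q_{\mathrm{ex}}$ for the MH kernel with this proposal and the exact likelihood. The choice made in [8] is the Crank–Nicolson kernel $K=P_\delta$, under which
$$
U'=e^{-\delta}U+\sqrt{1-e^{-2\delta}}\,Z,\qquad Z\sim\varphi .
$$

### 2.2 Noise sensitivity of the weights

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\varphi)$, with $y$ held fixed. Let $\Pi_k$ be the projection on the Hermite polynomials of degree $k$, so that $P_\delta=\sum_ke^{-k\delta}\Pi_k$. The mean square change of a square integrable weight under $P_\delta$ is
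$$
D_{y,\theta}(\delta)=2\langle\varpi_\theta,(I-P_\delta)\varpi_\theta\rangle=2\sum_{k\ge1}(1-e^{-k\delta})\|\Pi_k\varpi_\theta(y,\cdot)\|^2. \tag{1}
$$
Fix an interior point $\bar\theta$ of $\Theta$ and put $D(\delta)=\mathbb E D_{Y_1,\bar\theta}(\delta)$. If $0<\mathbb E|\nabla_u\varpi_{\bar\theta}|^2<\infty$, monotone convergence in (1) gives $D(\delta)\sim2\delta\,\mathbb E|\nabla_u\varpi_{\bar\theta}|^2$ as $\delta\to0$. A jump gives $D(\delta)\sim c\sqrt\delta$; see Section 5.

Every exponent $s\in(0,1)$ occurs for bounded weights. Indeed, if $\varpi=1+\sin(yu)$ and $\mathbb P(Y_1^2>x)\sim x^{-s}$, then
$$
D(\delta)=\mathbb E\big[1-\exp\{-Y_1^2(1-e^{-\delta})\}\big]+O(\delta)\sim\Gamma(1-s)\,\delta^s .
$$

### 2.3 Discussion

Hellinger criteria for the asymptotic normality of loglikelihood ratios are classical [18], [19]. Part 1 of Theorem 1 and Lemma 12 below are adaptations of them. The use of conditionally independent copies to identify a conditional limit goes back to Hoeffding [15].

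In the scaling theory of the random walk Metropolis algorithm, smoothness was weakened to differentiability in mean in [11]. Vogrinc and Kendall [23] proved an unconditional Lindeberg-type CLT for the log acceptance ratio and found anomalous scaling for targets built from fractional Brownian paths. They did not derive a limit for the chain. Here fractional Brownian motion is not part of the model. It appears in the limit, as it does for the current of independent particles across a point [12].

The large sample limit of the PM algorithm was obtained in [20]. Bounds on its asymptotic variance are given in [3], [10] and [21], and the last of these also treats correlated noise whose law does not depend on $\theta$. CPM with a single indicator estimator is analysed in [14], in a rare event regime. To our knowledge, the regime $T\to\infty$ has not been analysed for CPM with non-smooth weights.

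## 3 Asymptotics of the loglikelihood ratio error

We write $\mathbb P,\mathbb E$ when the current auxiliary variables have law $m$. We write $\widetilde{\mathbb P},\widetilde{\mathbb E}$ when they have their equilibrium law $W(\theta,u)m(\mathrm du)$, where $\theta$ is the current parameter. Let $\mathcal Y^T=\sigma(Y_{1:T})$ and $\mathcal F^T=\sigma(Y_{1:T},U)$. As in [8], $R_T\mid\mathcal G^T\Rightarrow\nu$ means that $\widetilde{\mathbb E}[g(R_T)\mid\mathcal G^T]\to\nu(g)$ in probability for every bounded continuous $g$. We set $g(-\infty)=0$, and write $\theta_h=\bar\theta+h/\sqrt T$.

### 3.1 A necessary and sufficient condition

Let $U(0),U(1),\dots$ be the chain started from $m$ and driven by step 2 of the algorithm, with no rejections. For $h,h'\in\mathbb R^d$ and $n\ge0$, put
$$
X=W_1(\theta_h,U(0))^{1/2},\qquad X'=W_1(\theta_{h'},U(n))^{1/2},\qquad V_T(h,h',n)=4T\,\mathbb E(X'-X)^2. \tag{2}
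$$
We say that $(h,h',n)$ *satisfies the Lindeberg condition* if
$$
T\,\mathbb E\big[(X'-X)^2\,\mathbb I\{|X'-X|>\epsilon X\}\big]\to0\qquad\text{for every }\epsilon>0. \tag{3}
$$
These quantities are finite for all weights. For fixed $\xi$, the loglikelihood ratio error is
$$
R_T=\log W(\theta_\xi,U')-\log W(\bar\theta,U),\qquad U\sim\bar\pi(\cdot\mid\bar\theta).
$$

**Theorem 1.** *Let the weights, the sequence $N_T\ge1$ and the reversible kernels $K_T$ be arbitrary, and let $\kappa>0$.*

1. *We have $R_T\mid\mathcal Y^T\Rightarrow\mathcal N(-\kappa^2/2,\kappa^2)$ if and only if $(0,\xi,1)$ satisfies the Lindeberg condition and $V_T(0,\xi,1)\to\kappa^2$.*
2. *We have*
$$
R_T\mid\mathcal F^T\Rightarrow\mathcal N(-\kappa^2/2,\kappa^2) \tag{4}
$$
*if and only if the conditions of part 1 hold and $V_T(\xi,\xi,2)\to2\kappa^2$.*
3. *Suppose that the conditions of part 1 hold and $V_T(\xi,\xi,2)\to2\sigma^2$. Then $\sigma^2\le\kappa^2$ and, for every bounded continuous $g$, $\widetilde{\mathbb E}[g(R_T)\mid\mathcal F^T]$ converges in distribution to*
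$$
\int g\,\mathrm d\mathcal N(M-\kappa^2/2,\sigma^2),\qquad M\sim\mathcal N(0,\kappa^2-\sigma^2).
$$

Statement (4) is the conclusion of [8, Theorem 3]. The variable $M$ is the part of the error which is already determined by the current state.

### 3.2 The condition in terms of the weights

Let
$$
\Delta=\varpi_{\theta_{h'}}(Y_1,U_{1,1}(n))-\varpi_{\theta_h}(Y_1,U_{1,1}(0))
$$
be the change in a single weight.

**Proposition 2.** *Fix $(h,h',n)$. Suppose that $N\to\infty$, that $\mathbb E\Delta^2=O(N/T)$, and that one of the following holds.*

*(a) For some $r\ge2$, $\mathbb E\varpi_\theta^r$ is bounded near $\bar\theta$ and $T/N^{r/2}\to0$.*

*(b) $\mathbb E\Delta^4=O(N^2/T^2)$, and for some $r>2$ both $\mathbb E\varpi_{\theta_h}^2$ and $\mathbb E[W_1(\theta_h,U)^{-r}]$ are $O(1)$.*

*Then $(h,h',n)$ satisfies the Lindeberg condition and $V_T(h,h',n)=(T/N)\,\mathbb E\Delta^2+o(1)$.*

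Write $D_n$ for the value of $\mathbb E\Delta^2$ when $h=h'=0$. It depends on $T$ through $K$, and equals $D(n\delta)$ when $K=P_\delta$.

**Assumption 1.** Condition (a) of Proposition 2 holds, $TD_1/N\to\kappa^2\in(0,\infty)$, and $(T/N)\,\mathbb E(\varpi_{\theta_h}-\varpi_{\bar\theta})^2\to0$ for every $h$.

No continuity in $u$ is required, and the estimator may vanish. For $K=P_\delta$ and non-constant weights, $TD_1/N\to\kappa^2$ can always be arranged when $N/T\to0$, because $D$ is continuous and increasing with $D(0)=0$.

**Theorem 3.** *Under Assumption 1, every triple $(h,h',n)$ satisfies the Lindeberg condition and*
$$
V_T(h,h',n)=\kappa^2D_n/D_1+o(1).
$$
*Consequently $R_T\mid\mathcal Y^T\Rightarrow\mathcal N(-\kappa^2/2,\kappa^2)$, whereas (4) holds if and only if $D_2/D_1\to2$. If $K=P_\delta$, $\delta\to0$ and $D$ is regularly varying at zero with index $s\in[0,1]$, then part 3 of Theorem 1 holds with $\sigma^2=2^{s-1}\kappa^2$.*

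The marginal law of $R_T$ is therefore asymptotically the same for smooth and rough weights. A histogram of $R_T$ cannot reveal the failure of (4).

Case (b) of Proposition 2 covers arbitrarily slow growth of $N$.

**Corollary 4.** *Let $K=P_\delta$ with $\delta=\psi N/T$, $\psi>0$, $N\to\infty$ and $N/T\to0$. Suppose that $\varpi_{\bar\theta}$ is continuously differentiable in $u$ and that, for some $r>2$,*
$$
0<\mathbb E|\nabla_u\varpi_{\bar\theta}|^4<\infty,\qquad \mathbb E(\varpi_\theta-\varpi_{\bar\theta})^4=O(|\theta-\bar\theta|^4),\qquad \mathbb E[W_1(\bar\theta,U)^{-r}]=O(1).
$$
*Then (4) holds with $\kappa^2=2\psi\,\mathbb E|\nabla_u\varpi_{\bar\theta}|^2$.*

This is [8, Theorem 3] with weaker moment conditions and without its three hypotheses on higher derivatives. The middle condition is what the proof in [8] draws from its domination hypothesis on $\nabla_\theta\varpi$.

## 4 Analysis and optimisation

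### 4.1 Convergence of the chain in the large sample regime

Let $\widetilde\pi_T$ be the posterior density of $\sqrt T(\theta-\widehat\theta_T)$, and let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density.

**Assumption 2.** There are a positive definite $\Sigma$ and $\mathcal Y^T$-measurable $\widehat\theta_T$ such that $\int|\widetilde\pi_T-\varphi_\Sigma|\to0$ in probability and $\sqrt T(\widehat\theta_T-\bar\theta)$ is tight.

This is the conclusion of the Bernstein–von Mises theorem [22, Theorem 10.1]. Let $\vartheta^T_0,\vartheta^T_1,\dots$ be the successive values of $\sqrt T(\theta-\widehat\theta_T)$ along the stationary CPM chain.

The limit process depends on a function $V(\xi,n)$ and is built on a growing tree with graph distance $\mathrm{dist}$. Start with a root $v_0=0$ carrying $x_0\sim\varphi_\Sigma$ and $L_0=0$. At step $k\ge1$, with $v=v_{k-1}$ the current vertex, proceed as follows.

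1. Attach a vertex $k$ to $v$ and set $x_k=x_v+\xi_k$, where $\xi_k\sim\upsilon$.
2. Draw $L_k$ from its conditional law given $L_0,\dots,L_{k-1}$ under the Gaussian distribution on the present tree specified by
$$
L_0=0,\qquad \operatorname{Var}(L_j-L_l)=V(x_j-x_l,\mathrm{dist}(j,l)),\qquad \mathbb EL_j=-\tfrac12\operatorname{Var}L_j. \tag{5}
$$
3. Set $v_k=k$ with probability $1\wedge\{e^{L_k-L_v}\varphi_\Sigma(x_k)/\varphi_\Sigma(x_v)\}$, and $v_k=v$ otherwise.

We call $\vartheta_k=x_{v_k}$, $k\ge0$, the *$V$-process*.

**Theorem 5.** *Let Assumption 2 hold. Suppose that every triple $(h,h',n)$ satisfies the Lindeberg condition and that $V_T(h,h',n)\to V(h'-h,n)<\infty$. Then the Gaussian distributions (5) exist and, for every $n$,*
$$
\big\|\mathrm{Law}(\vartheta_0^T,\dots,\vartheta_n^T\mid\mathcal Y^T)-\mathrm{Law}(\vartheta_0,\dots,\vartheta_n)\big\|_{\mathrm{TV}}\to0\quad\text{in probability}.
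$$

If $V(\xi,n)=\kappa^2n$, the increments of $L$ along the edges are independent $\mathcal N(-\kappa^2/2,\kappa^2)$ variables, and the $V$-process is the penalty chain of [8, Theorem 4]. Compared with that theorem, we additionally assume symmetry of $\upsilon$ and tightness in Assumption 2. We do not assume a CLT uniform in $\theta$, and the convergence is in total variation.

**Corollary 6.** *Let Assumptions 1 and 2 hold.*

1. *The rescaled CPM chain converges to the penalty chain if and only if $D_2/D_1\to2$.*
2. *If $K=P_\delta$, $\delta\to0$ and $D$ is regularly varying at zero with index $s\in[0,1]$, the limit is the $V$-process with $V(\xi,0)=0$ and $V(\xi,n)=\kappa^2n^s$ for $n\ge1$. This process is Markov if and only if $s=1$.*

For $s=0$ the vertices carry independent noises, and we recover the limit of the PM algorithm found in [20]. For $0<s<1$, the centred field $L$ along each branch is a fractional Brownian motion of Hurst index $s/2$, observed at integer times.

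### 4.2 An upper bound on the integrated autocorrelation time

Fix the data. For a function $f$ of $\theta$, the inefficiency $\mathrm{IF}(f,Q)$ is the asymptotic variance of the ergodic average of $f$ divided by $\operatorname{Var}_{\pi_T}f$. The following bound is non-asymptotic.

**Proposition 7.** *Suppose that the weights belong to $L^2(\varphi)$ and satisfy $\varpi\ge\underline\varpi>0$, and that $\upsilon$ is supported in $\{|\xi|\le A\}$. Let $K$ be non-negative definite, with norm less than one on the centred functions of $L^2(\varphi)$. Put*
$$
D^*=\sup\,2\langle\varpi_\theta,(I-K)\varpi_\theta\rangle,\qquad G^*=\sup\,\langle\varpi_{\theta'}-\varpi_\theta,(I-K)^{-1}(\varpi_{\theta'}-\varpi_\theta)\rangle,
$$
*the suprema being over $y$ and $\theta,\theta'\in\Theta$ with $|\theta'-\theta|\le A/\sqrt T$. Then, for every non-constant $f\in L^2(\pi_T)$,*
$$
1+\mathrm{IF}(f,Q)\le2\exp\Big\{\frac{T(D^*+2G^*)}{\underline\varpi N}\Big\}\{1+\mathrm{IF}(f,Q_{\mathrm{ex}})\}.
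$$

The term $D^*$ is large when the update of $U$ injects too much noise. The term $G^*$ is large when $U$ moves too slowly to follow $\theta$.

### 4.3 A matching lower bound

In the rest of this section $K=P_\delta$, $\Theta$ is a bounded interval and $f(\theta)=\theta$. The letters $c$ and $C$ denote positive constants which do not depend on $T$, $N$, $\delta$ or the data, and which may change between occurrences.

**Assumption 3.** For some $s\in(0,1]$, the following hold for all $y$ and all $\theta,\theta'\in\Theta$.

(a) $\varpi_\theta\le C$, and $c\delta^s\le D_{y,\theta}(\delta)\le C\delta^s$ for $0<\delta\le1$.

(b) $|\langle\varpi_{\theta'}-\varpi_\theta,g\rangle|\le C|\theta'-\theta|\,\|\nabla g\|$ for every polynomial $g$.

(c) For a fixed measurable function $g_y(u)$ which is 1-Lipschitz in $u$, $\langle\varpi_{\theta'}-\varpi_\theta,g_y\rangle\ge c(\theta'-\theta)$ whenever $\theta'>\theta$.

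Conditions (b) and (c) say that the distribution $\varpi_\theta\varphi$ moves with $\theta$ at a finite and non-zero speed. They allow a discontinuity whose location depends on $\theta$.

**Proposition 8.** *Let Assumptions 2 and 3 hold and let $\upsilon$ have finite variance. Put $\bar\delta=\delta\wedge1$ and $\Lambda=T\bar\delta^{\,s}/N$. With probability tending to one, simultaneously for all $N\ge1$ and $\delta>0$,*
$$
1+\mathrm{IF}(f,Q)\ge c\max\Big\{e^{c\Lambda},\ \frac1{N\bar\delta(1+\Lambda)}\Big\}.
$$

### 4.4 Optimisation

An iteration requires $TN$ evaluations of the weight. We measure the cost per effective sample by $\mathrm{CT}(N,\delta)=TN\{1+\mathrm{IF}(f,Q)\}$, where the added one charges at least one iteration per sample.

**Theorem 9.** *Let Assumptions 2 and 3 hold and let $\upsilon$ have compact support. With probability tending to one,*
$$
\inf_{N,\delta}\mathrm{CT}(N,\delta)\ge c\,T^{(2+s)/(1+s)}.
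$$
*If the weights are also bounded away from zero, then $N=\lceil T^{1/(1+s)}\rceil$ and $\delta=1/N$ give*
$$
\mathrm{CT}(N,\delta)\le C\{1+\mathrm{IF}(f,Q_{\mathrm{ex}})\}\,T^{(2+s)/(1+s)}.
$$

The two bounds have the same order whenever the exact chain has bounded inefficiency. Our interest is in $s<1$, where no tuning of the Crank–Nicolson scheme attains the cost $T^{3/2}$.

## 5 Applications

### 5.1 A threshold model

We use a model with a tractable likelihood, so that every hypothesis can be checked. Let $\Theta$ be a compact subinterval of $(0,1)$ with the uniform prior, and let the true value $\bar\theta$ be interior. Put $\chi_\theta(u)=\mathbb I\{\Phi(u)\le\theta\}$, where $\Phi$ is the standard normal distribution function.

The observation $Y_t$ is the value of $\chi_\theta$ at a latent standard normal variable, recorded wrongly with probability $\lambda\in[0,1/2)$. Thus $p(1\mid\theta)=\lambda+(1-2\lambda)\theta$. Sampling the latent variable from its prior gives
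$$
\varpi_\theta(y,u)=1+j_\theta(y)\{\chi_\theta(u)-\theta\},\qquad j_\theta(y)=\partial_\theta\log p(y\mid\theta). \tag{6}
$$
For $\lambda=0$ this is the frequency simulator. Put
$$
\mathcal I=\mathbb Ej_{\bar\theta}(Y_1)^2,\qquad \phi_0=\Phi'(\Phi^{-1}(\bar\theta)),\qquad c_0=2\mathcal I\phi_0/\sqrt\pi .
$$
Let $\upsilon$ be compactly supported and bounded away from zero near the origin, and let $\psi,\beta>0$.

**Proposition 10.** *In this model $D(\delta)\sim c_0\sqrt\delta$ as $\delta\to0$, and the following hold for $K=P_\delta$.*

1. *If $N/\sqrt T\to\infty$, $N/T\to0$ and $\delta=\psi(N/T)^2$, the chain converges to the $V$-process with $V(\xi,n)=c_0\sqrt{\psi n}$. The CLT (4) fails, and $M$ accounts for a fraction $1-2^{-1/2}$ of the limiting variance of $R_T$.*
2. *If $N/\sqrt T\to\beta$ and $\delta=\psi/T$, the chain converges to the $V$-process with*
$$
V(\xi,n)=\beta^{-1}\mathcal I\,\mathbb E\big|\xi+\phi_0\sqrt{2\psi n}\,Z\big|,\qquad Z\sim\mathcal N(0,1).
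$$
3. *With probability tending to one, $\inf_{N,\delta}\mathrm{CT}\ge cT^{5/3}$, and also $\inf_{N,\delta}\mathrm{CT}\le CT^{5/3}$ if $\lambda>0$. The tuning $N\asymp\sqrt T$, $\delta\asymp N/T$ proposed in [8] for smooth weights gives $1+\mathrm{IF}(f,Q)\ge c\exp(cT^{1/4})$.*

### 5.2 A heavy-tailed Crank–Nicolson update

The condition $D_2/D_1\to2$ involves the kernel as well as the weights, so it can be restored by changing the kernel. For each auxiliary variable separately, draw $Z\sim\mathcal N(0,1)$ and apply $P_\tau$ with $\tau=\delta^2/(2Z^2)$. The resulting kernel is
$$
S_\delta=\mathbb EP_\tau=\sum_{k\ge0}e^{-\delta\sqrt k}\,\Pi_k ,
$$
the classical Poisson semigroup obtained from $P_\delta$ by Bochner subordination. It is $\varphi$-reversible, and an iteration still costs $O(TN)$.

**Proposition 11.** *In the threshold model take $K=S_\delta$, $\delta=T^{-1/2}$ and $N=\lceil\beta\sqrt T\log T\rceil$. Then (4) holds with $\kappa^2=c_0/(2\beta\sqrt\pi)$, and the rescaled chain converges to the penalty chain. If $\lambda>0$, then $\mathrm{CT}\le CT^{3/2}\log T$ with probability tending to one.*

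## 6 Discussion

Under Assumptions 1 and 2, both the conditional CLT and the penalty approximation are decided by the ratio $D_2/D_1$. This ratio can be estimated by applying the auxiliary update once and twice. A value well below two signals that tuning rules based on the penalty method are unreliable.

Several questions remain open. Our limit theorems and lower bounds allow the weights to vanish, but our upper bounds on the inefficiency do not. The lower bound is proved for a scalar parameter only. We do not know whether the logarithm in Proposition 11 is necessary. Finally, the proofs use independence across observations and do not cover particle filters.

## A Supplementary Material

### A.1 A multivariate central limit theorem

**Lemma 12.** *For each $T$, let $(Y_t,X_{t,0},\dots,X_{t,k})$, $t\le T$, be i.i.d. copies of $(Y,X_0,\dots,X_k)$, where $X_j\ge0$ and $\mathbb E(X_j^2\mid Y)=1$. Let $\widetilde{\mathbb P}$ have density $\prod_tX_{t,0}^2$. Suppose that each pair $(X,X')=(X_0,X_j)$ satisfies (3), and that*
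$$
4T\,\mathbb E(X_j-X_0)(X_l-X_0)\to\Omega_{jl}.
$$
*Then $L_j^T=2\sum_t\log(X_{t,j}/X_{t,0})$, $1\le j\le k$, satisfy $L^T\mid\mathcal Y^T\Rightarrow\mathcal N(-\tfrac12\operatorname{diag}\Omega,\Omega)$.*

*Proof.* Under $\widetilde{\mathbb P}$ the copies are still i.i.d., the law of the data is unchanged, and $\eta_j=X_j/X_0-1$ is defined almost surely. The event $\{X_0=0,X_j>0\}$ is contained in the event in (3). Hence $T\,\mathbb E[X_j^2\mathbb I\{X_0=0\}]\to0$ and
$$
T\,\widetilde{\mathbb E}(\eta_j\eta_l)\to\Omega_{jl}/4,\qquad T\,\widetilde{\mathbb E}\big[\eta_j^2\,\mathbb I\{|\eta_j|>\epsilon\}\big]\to0. \tag{7}
$$

Split $\eta_{t,j}\eta_{t,l}$ according to whether $|\eta_{t,j}|\vee|\eta_{t,l}|\le\epsilon$. By (7), the sum over $t$ of the truncated parts has variance $O(\epsilon^2)$, and the sum of the remaining parts tends to zero in $L^1$. Since $\epsilon$ is arbitrary,
$$
\sum_t\eta_{t,j}\eta_{t,l}\to\Omega_{jl}/4\quad\text{in }L^1(\widetilde{\mathbb P}). \tag{8}
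$$
The conditional expectation of this sum given $\mathcal Y^T$ has the same limit.

As $X_0^2$ and $X_j^2$ have conditional mean one,
$$
b_{t,j}:=-\widetilde{\mathbb E}(\eta_{t,j}\mid Y_t)=\tfrac12\mathbb E\{(X_{t,j}-X_{t,0})^2\mid Y_t\}
=\tfrac12\widetilde{\mathbb E}(\eta_{t,j}^2\mid Y_t)+\tfrac12\mathbb E(X_{t,j}^2\mathbb I\{X_{t,0}=0\}\mid Y_t).
$$
Thus $\sum_tb_{t,j}\to\Omega_{jj}/8$ in probability. By (7), $0\le\max_tb_{t,j}\le\epsilon^2/2+o_{\mathbb P}(1)$ for every $\epsilon$, so $\sum_tb_{t,j}^2\to0$ in probability.

Every subsequence has a further subsequence along which these limits, and the conditional Lindeberg condition implied by (7), hold almost surely. The Lindeberg–Feller theorem then gives
$$
2\sum_t\eta_t\ \Big|\ \mathcal Y^T\Rightarrow\mathcal N(-\tfrac14\operatorname{diag}\Omega,\Omega).
$$
Finally, $\max_t|\eta_{t,j}|\to0$ in probability by (7). The expansion $2\log(1+\eta)=2\eta-\eta^2+O(|\eta|^3)$ and (8) give $L_j^T=2\sum_t\eta_{t,j}-\Omega_{jj}/4+o_{\widetilde{\mathbb P}}(1)$. ∎

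### A.2 Proof of Theorem 1

*Part 1.* Sufficiency is Lemma 12 with $k=1$.

For necessity, take $X,X'$ as in (2) for the triple $(0,\xi,1)$. Under $\widetilde{\mathbb P}$, the error $R_T$ is a sum of i.i.d. variables $\ell_t=2\log(X_t'/X_t)$, and it converges in distribution to $R\sim\mathcal N(-\kappa^2/2,\kappa^2)$. Since $\widetilde{\mathbb E}e^{R_T}\le1$, the variables $e^{R_T/2}$ are uniformly integrable. Therefore
$$
\Big\{1-\frac{V_T(0,\xi,1)}{8T}\Big\}^T=(\mathbb EXX')^T=\widetilde{\mathbb E}e^{R_T/2}\to e^{-\kappa^2/8},
$$
which shows that $V_T(0,\xi,1)\to\kappa^2$.

Convergence of $R_T$ forces $T\,\widetilde{\mathbb P}(\ell_1=-\infty)\to0$. A row-wise i.i.d. array with convergent row sums is infinitesimal, and if the limit is normal its largest summand tends to zero in probability [13, §26]. Hence $T\,\widetilde{\mathbb P}(|\ell_1|>\epsilon)\to0$ for every $\epsilon>0$. With $B_t=\{|X_t'-X_t|>\epsilon X_t\}$, this gives $T\,\mathbb E[X_1^2\mathbb I_{B_1}]\to0$. Moreover,
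$$
\big(1-\mathbb E[X_1'^2\mathbb I_{B_1}]\big)^T=\mathbb E\prod_tX_t'^2\mathbb I_{B_t^c}\ \ge\ \widetilde{\mathbb E}\Big[e^{R_T}\prod_t\mathbb I_{B_t^c}\Big].
$$
By Fatou's lemma, the lower limit of the right side is at least $\mathbb Ee^R=1$. So $T\,\mathbb E[X_1'^2\mathbb I_{B_1}]\to0$. Condition (3) follows because $(X'-X)^2\le X^2+X'^2$.

*Part 3.* Draw $k$ conditionally independent proposals from $U$. Let $X^{(j)}$ and $R_T^{(j)}$ be the corresponding copies of $X'$ and $R_T$. By reversibility, two distinct proposals have under $\mathbb P$ the joint law of $(U(0),U(2))$. For $j\ne l$, polarisation gives
$$
V_T(0,\xi,1)-\tfrac12V_T(\xi,\xi,2)=4T\,\mathbb E(X^{(j)}-X)(X^{(l)}-X)=4T\,\mathbb E\big[\mathbb E(X'-X\mid\mathcal F^T)^2\big]\ge0. \tag{9}
$$
Thus $\sigma^2\le\kappa^2$. By Lemma 12, $(R_T^{(j)})_{j\le k}$ converges in distribution to $(M-\kappa^2/2+\sigma Z_j)_{j\le k}$, where the $Z_j$ are independent standard normal variables, independent of $M$.

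Put $\bar g(x)=\mathbb Eg(x-\kappa^2/2+\sigma Z_1)$. Then
$$
\widetilde{\mathbb E}\big[\widetilde{\mathbb E}\{g(R_T)\mid\mathcal F^T\}^k\big]=\widetilde{\mathbb E}\prod_{j=1}^kg(R_T^{(j)})\to\mathbb E\,\bar g(M)^k .
$$
The variables are bounded, so convergence of all moments proves the claim.

*Part 2.* Sufficiency is part 3 with $\sigma=\kappa$. Conversely, (4) implies the convergence in part 1 by the tower property. By (9), $V_T(\xi,\xi,2)$ is then bounded. Apply part 3 along any subsequence on which it converges, with $g$ bounded and strictly increasing. The limit $\bar g(M)$ must be constant, which forces $\sigma=\kappa$. ∎

### A.3 Proofs of Proposition 2, Theorem 3 and Corollary 4

*Proof of Proposition 2.* In this proof write $W=X^2$ and $W'=X'^2$. Given $Y_1$, the difference $W'-W$ is an average of $N$ independent centred copies of $\Delta$. Hence
$$
T\,\mathbb E(W'-W)^2=(T/N)\,\mathbb E\Delta^2=O(1).
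$$
Let $H=|W-1|\vee|W'-1|$ and $0<\epsilon<1/2$. On $\{H\le\epsilon\}$ we have $|X'-X|\le2\epsilon X$ and
$$
\frac{(W'-W)^2}{1+\epsilon}\le4(X'-X)^2\le\frac{(W'-W)^2}{1-\epsilon}.
$$
Both conclusions therefore follow if, for each such $\epsilon$,
$$
T\,\mathbb E\big[\{(W'-W)^2+(X'-X)^2\}\,\mathbb I\{H>\epsilon\}\big]\to0. \tag{10}
$$

In case (a), use $|X-1|\le|W-1|$ and the same inequality for $X'$. The expression in (10) is at most $8T\epsilon^{2-r}\mathbb EH^r$. This is $O(TN^{-r/2})$ by the Marcinkiewicz–Zygmund inequality, applied conditionally on $Y_1$.

In case (b), use $(X'-X)^2\le(W'-W)^2/W$. The expression in (10) is at most
$$
T\{\mathbb E(W'-W)^4\}^{1/2}\,\big\{\mathbb E[(1+W^{-1})^2\mathbb I\{H>\epsilon\}]\big\}^{1/2}.
$$
Here $\mathbb E(W'-W)^4\le3N^{-2}\mathbb E\Delta^4=O(T^{-2})$. The last factor tends to zero, because $W^{-2}$ is uniformly integrable and $H\to0$ in $L^2$. ∎

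*Proof of Theorem 3.* The triangle inequality and Assumption 1 give $D_n\le n^2D_1=O(N/T)$ and
$$
\big|(\mathbb E\Delta^2)^{1/2}-D_n^{1/2}\big|=o\big(\sqrt{N/T}\big).
$$
Proposition 2(a) yields the Lindeberg condition and $V_T=TD_n/N+o(1)$. The other statements follow from Theorem 1. ∎

*Proof of Corollary 4.* We use the Maurey–Pisier rotation. Let $U,Z\sim\varphi$ be independent and put $U_a=U\cos a+Z\sin a$. For each $a$, the derivative $\partial_aU_a$ is standard normal and independent of $U_a$. Integrating $\partial_a\varpi_{\bar\theta}(Y_1,U_a)$ from $0$ to $\arccos e^{-n\delta}\le\sqrt{2n\delta}$ shows that $n$ updates change $\varpi_{\bar\theta}$ by $O(\sqrt\delta)$ in $L^4$.

The change of parameter contributes $O(T^{-1/2})$ in $L^4$, and $\mathbb E\varpi_{\bar\theta}^2<\infty$ by the Gaussian Poincaré inequality. So Proposition 2(b) applies to every triple $(0,h',n)$. Since $D(\delta)\sim2\delta\,\mathbb E|\nabla_u\varpi_{\bar\theta}|^2$, it gives $V_T(0,h',n)\to n\kappa^2$. Finally,
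$$
\big|V_T(\xi,\xi,2)^{1/2}-V_T(0,0,2)^{1/2}\big|\le2V_T(0,\xi,0)^{1/2}\to0,
$$
and part 2 of Theorem 1 applies. ∎

### A.4 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* A history $a\in\{0,1\}^n$ of acceptances and rejections determines a tree on $\{0,\dots,n\}$. The parent $k^-$ of $k$ is the last accepted index before $k$, or $0$ if there is none. Given $x_0$ and $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$, set $x_k=x_{k^-}+\xi_k$. For both processes the path is the same function of $(x_0,\boldsymbol\xi,a)$. It is therefore enough to compare the densities of this triple in $L^1$, for each of the finitely many $a$.

For $z\in\mathbb R^{n+1}$, define
$$
\Gamma_a(z)=\prod_{k=1}^n\alpha_k^{a_k}(1-\alpha_k)^{1-a_k},\qquad\alpha_k=1\wedge\exp(z_k-z_{k^-}).
$$
This function is Lipschitz and takes values in $[0,1]$. For the $V$-process, the density of the triple is
$$
\varphi_\Sigma(x_0)\prod_k\upsilon(\xi_k)\ \mathbb E\,\Gamma_a\big((L_k+\log\varphi_\Sigma(x_k))_k\big), \tag{11}
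$$
where $L$ has the law (5) on the fixed tree.

For CPM, attach auxiliary variables $U^{[k]}$ to the vertices, obtaining $U^{[k]}$ from $U^{[k^-]}$ by step 2 of the algorithm. Put $h=x_0+\sqrt T(\widehat\theta_T-\bar\theta)$ and
$$
L_k^T=\log W(\theta_{h+x_k-x_0},U^{[k]})-\log W(\theta_h,U^{[0]}).
$$
Given the data, the density of the triple is
$$
\widetilde\pi_T(x_0)\prod_k\upsilon(\xi_k)\ \widetilde{\mathbb E}\big[\Gamma_a\big((L_k^T+\log\widetilde\pi_T(x_k))_k\big)\mid\mathcal Y^T\big]. \tag{12}
$$
If an argument equals $-\infty$ or a proposal leaves $\Theta$, we read $\Gamma_a$ as the conditional probability of the history. We use only that this lies in $[0,1]$.

First hold $h$ and $\boldsymbol\xi$ fixed and deterministic. Under $\mathbb P$, reversibility shows that $(U^{[j]},U^{[l]})$ has the law of $(U(0),U(\mathrm{dist}(j,l)))$. By polarisation, Lemma 12 applies to $X_k=W_1(\theta_{h+x_k-x_0},U^{[k]})^{1/2}$. It shows that the law (5) exists and is the conditional limit of $L^T$. Weak convergence is uniform over a bounded and uniformly Lipschitz family of functions, so
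$$
e_T(h,\boldsymbol\xi):=\sup_{z\in\mathbb R^{n+1}}\big|\widetilde{\mathbb E}[\Gamma_a(L^T+z)\mid\mathcal Y^T]-\mathbb E\,\Gamma_a(L+z)\big|\to0
$$
in probability.

Since $e_T\le1$, Fubini's theorem and dominated convergence show that, for each $B$, the integral of $e_T$ against $\mathbb I\{|h|\le B\}\,\mathrm dh\,\upsilon^{\otimes n}(\mathrm d\boldsymbol\xi)$ tends to zero in probability. The density $\varphi_\Sigma$ is bounded and $\sqrt T(\widehat\theta_T-\bar\theta)$ is tight. Letting $B\to\infty$ therefore gives
$$
\iint\varphi_\Sigma(x_0)\,e_T\big(x_0+\sqrt T(\widehat\theta_T-\bar\theta),\boldsymbol\xi\big)\,\mathrm dx_0\,\upsilon^{\otimes n}(\mathrm d\boldsymbol\xi)\to0 \tag{13}
$$
in probability.

It remains to replace $\widetilde\pi_T$ by $\varphi_\Sigma$ in (12). In the prefactor this costs at most $\epsilon_T=\int|\widetilde\pi_T-\varphi_\Sigma|$. Inside $\Gamma_a$ it costs at most a constant times $\sum_k\int\zeta_T\,\mathrm d\nu_k$, where
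$$
\zeta_T=1\wedge|\log(\widetilde\pi_T/\varphi_\Sigma)|
$$
and $\nu_k$ is the law of $x_k$ when $x_0\sim\varphi_\Sigma$ and $\boldsymbol\xi\sim\upsilon^{\otimes n}$. Since $1\wedge|\log x|\le2|x-1|$, we have $\int\zeta_T\varphi_\Sigma\le2\epsilon_T$. Each $\nu_k$ is a fixed absolutely continuous law and $\zeta_T\le1$, so $\int\zeta_T\,\mathrm d\nu_k\to0$ in probability. Together with (13), this shows that the $L^1$ distance between (11) and (12) tends to zero in probability. ∎

*Proof of Corollary 6.* We have $D_n=2\mathbb E\langle\varpi_{\bar\theta},(I-K^n)\varpi_{\bar\theta}\rangle$. Hence, for $n\ge1$,
$$
|2D_n-D_{n+1}-D_{n-1}|=2\big|\mathbb E\langle(I-K)\varpi_{\bar\theta},K^{n-1}(I-K)\varpi_{\bar\theta}\rangle\big|\le2D_1-D_2 .
$$
If $D_2/D_1\to2$, it follows that $D_n/D_1\to n$ for all $n$, and Theorems 3 and 5 give the penalty chain. The same theorems give the limit in part 2.

If $D_2/D_1$ does not tend to 2, pass to a subsequence on which every $D_n/D_1$ converges and $\kappa^2D_2/D_1\to2\sigma^2<2\kappa^2$. We show that the resulting $V$-process is not Markov, which completes both parts.

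On the tree in which vertices 1 and 2 are both children of the root, (5) gives $L_j=M-\kappa^2/2+\sigma Z_j$ for $j=1,2$, with $M$ non-degenerate. Let $\varrho(x,M)$ be the probability of rejecting the first proposal given $x_0=x$ and $M$. It tends to 1 as $M\to-\infty$ and to 0 as $M\to\infty$. By the strict form of Jensen's inequality,
$$
\mathbb P(\vartheta_0=\vartheta_1=\vartheta_2)=\mathbb E\,\varrho(x_0,M)^2>\mathbb E\big[\mathbb P(\vartheta_1=\vartheta_0\mid\vartheta_0)^2\big].
$$
The $V$-process is stationary, being a limit of stationary processes. If it were Markov, the two sides would be equal. ∎

### A.5 Proofs of the bounds on the inefficiency

The data are fixed in this subsection. The Dirichlet form of $Q$ is
$$
\mathcal E_Q(F)=\frac12\iint q(\theta,\theta')\,\mathbb E\Big[\{\pi_T(\theta)W(\theta,U)\wedge\pi_T(\theta')W(\theta',U')\}\{F(\theta',U')-F(\theta,U)\}^2\Big]\mathrm d\theta\,\mathrm d\theta'. \tag{14}
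$$
For a reversible kernel, the spectral representation of the asymptotic variance [16] gives
$$
\tfrac12\{1+\mathrm{IF}(f,Q)\}\operatorname{Var}f=\sup_F\frac{\operatorname{Cov}(f,F)^2}{\mathcal E_Q(F)}. \tag{15}
$$
Moments are taken under the invariant law. The supremum may be taken over square integrable $F$ or, equivalently, over bounded $F$.

*Proof of Proposition 7.* We compare Dirichlet forms by means of a flow, in the spirit of [9]. The flow is a signed coupling of $\bar\pi(\cdot\mid\theta)$ and $\bar\pi(\cdot\mid\theta')$.

Fix $\theta,\theta'$ with $|\theta'-\theta|\le A/\sqrt T$. For each $t$, put $w=\varpi_\theta(Y_t,\cdot)-1$ and $w'=\varpi_{\theta'}(Y_t,\cdot)-1$, and define the centred functions
$$
g_0=(I-K^2)^{-1}(w-Kw'),\qquad g_1=(I-K^2)^{-1}(w'-Kw).
$$
Then $g_0+Kg_1=w$ and $Kg_0+g_1=w'$. Consequently
$$
\gamma_t=1+\frac1N\sum_{i=1}^N\{g_0(U_{t,i})+g_1(U'_{t,i})\}
$$
satisfies $\mathbb E(\gamma_t\mid U)=W_t(\theta,U)$ and, by reversibility, $\mathbb E(\gamma_t\mid U')=W_t(\theta',U')$.

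The difference $\gamma_t-W_t(\theta,U)$ is the average of the variables $g_1(U'_{t,i})-Kg_1(U_{t,i})$, which are independent and centred given $U$. Each has second moment
$$
\langle g_1,(I-K^2)g_1\rangle=\langle w'-Kw,(I-K^2)^{-1}(w'-Kw)\rangle\le2G^*+D^*.
$$
For the inequality we used $(I-K^2)^{-1}\le(I-K)^{-1}$ and $w'-Kw=(w'-w)+(I-K)w$. Therefore
$$
\mathbb E\frac{\gamma_t^2}{W_t(\theta,U)}=1+\mathbb E\frac{\{\gamma_t-W_t(\theta,U)\}^2}{W_t(\theta,U)}\le1+\frac{D^*+2G^*}{\underline\varpi N}.
$$
By symmetry, the same bound holds with $W_t(\theta',U')$ in the denominator.

Write $\gamma=\prod_t\gamma_t$, $W=W(\theta,U)$ and $W'=W(\theta',U')$. Independence over $t$ gives $\mathbb E(\gamma\mid U)=W$, $\mathbb E(\gamma\mid U')=W'$ and
$$
\mathbb E\frac{\gamma^2}{W\wedge W'}\le\mathbb E\frac{\gamma^2}{W}+\mathbb E\frac{\gamma^2}{W'}\le B:=2\exp\Big\{\frac{T(D^*+2G^*)}{\underline\varpi N}\Big\}.
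$$
For bounded $F$, put $\bar F(\theta)=\mathbb E[W(\theta,U)F(\theta,U)]$. The Cauchy–Schwarz inequality yields
$$
\{\bar F(\theta')-\bar F(\theta)\}^2=\big(\mathbb E[\gamma\{F(\theta',U')-F(\theta,U)\}]\big)^2\le B\,\mathbb E\big[(W\wedge W')\{F(\theta',U')-F(\theta,U)\}^2\big].
$$
As in [10], the minimum in (14) is at least $\{\pi_T(\theta)\wedge\pi_T(\theta')\}(W\wedge W')$. Integrating over $\theta$ and $\theta'$ gives $\mathcal E_{Q_{\mathrm{ex}}}(\bar F)\le B\,\mathcal E_Q(F)$. Since $\operatorname{Cov}(f,F)=\operatorname{Cov}(f,\bar F)$, the result follows from (15) applied to both kernels. ∎

*Proof of Proposition 8.* Variance is lower semicontinuous under convergence in total variation. By Assumption 2, the event $\{T\operatorname{Var}f\ge\Sigma/2\}$ therefore has probability tending to one, and we work on this event. Monotonicity of (1) and boundedness of the weights extend Assumption 3(a) to
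$$
c\bar\delta^{\,s}\le D_{y,\theta}(\delta)\le C\bar\delta^{\,s}\qquad\text{for all }\delta>0 .
$$
We apply (15) with two test functions.

*First test function.* Take $F=f$. As the weights are bounded,
$$
\mathbb E\big\{W_t(\theta,U')^{1/2}-W_t(\theta,U)^{1/2}\big\}^2\ge c\,\mathbb E\{W_t(\theta,U')-W_t(\theta,U)\}^2\ge c\bar\delta^{\,s}/N .
$$
Thus $\mathbb E\{W_t(\theta,U)W_t(\theta',U')\}^{1/2}\le1-c\bar\delta^{\,s}/N$ when $\theta'=\theta$. The operator $P_\delta^{\otimes N}$ is non-negative definite, so the Cauchy–Schwarz inequality extends this bound to all $\theta,\theta'$. Bounding the minimum in (14) by the geometric mean gives
$$
\mathcal E_Q(f)\le\frac{e^{-c\Lambda}}2\iint q(\theta,\theta')(\theta'-\theta)^2\,\frac{\pi_T(\theta)+\pi_T(\theta')}2\,\mathrm d\theta\,\mathrm d\theta'\le\frac CT\,e^{-c\Lambda}.
$$
Hence $1+\mathrm{IF}(f,Q)\ge ce^{c\Lambda}$.

*Second test function.* Centre the functions $g_y$ of Assumption 3(c) under $\varphi$, and take $F=\sum_{t,i}g_{Y_t}(U_{t,i})$. Its conditional mean given $\theta$ is
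$$
\bar F(\theta)=\sum_t\langle\varpi_\theta(Y_t,\cdot),g_{Y_t}\rangle .
$$
For independent $\theta,\theta'\sim\pi_T$, Assumption 3(c) gives
$$
\operatorname{Cov}(f,F)=\tfrac12\mathbb E\big[(\theta'-\theta)\{\bar F(\theta')-\bar F(\theta)\}\big]\ge cT\operatorname{Var}f .
$$
So $\operatorname{Cov}(f,F)^2/\operatorname{Var}f\ge cT$.

Given $\theta$, the increments $A_t=\sum_i\{g_{Y_t}(U'_{t,i})-g_{Y_t}(U_{t,i})\}$ are independent under $\widetilde{\mathbb P}$. The Lipschitz property gives $\langle g_y,(I-P_\delta)g_y\rangle\le C\bar\delta$. Hence $\widetilde{\mathbb E}A_t^2\le C\,\mathbb EA_t^2\le CN\bar\delta$, and
$$
(\widetilde{\mathbb E}A_t)^2=\langle\varpi_\theta,(I-P_\delta)g_{Y_t}\rangle^2\le\langle\varpi_\theta,(I-P_\delta)\varpi_\theta\rangle\,\langle g_{Y_t},(I-P_\delta)g_{Y_t}\rangle\le C\bar\delta^{\,1+s}.
$$
Bounding the acceptance probability by one, we obtain
$$
\mathcal E_Q(F)\le C(TN\bar\delta+T^2\bar\delta^{\,1+s})=CTN\bar\delta(1+\Lambda).
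$$
The second bound now follows from (15). ∎

*Proof of Theorem 9.* Take the geometric mean of the two bounds in Proposition 8, with weights $1/(1+s)$ and $s/(1+s)$. Since $N\bar\delta^{-s}=T/\Lambda$, this gives
$$
N\{1+\mathrm{IF}(f,Q)\}\ge c\Big\{\frac{Te^{c\Lambda}}{\Lambda(1+\Lambda)^s}\Big\}^{1/(1+s)}\ge cT^{1/(1+s)} .
$$

For the upper bound, put $v=\varpi_{\theta'}-\varpi_\theta$. Apply Assumption 3(b) to $g=\sum_{1\le k\le n}k^{-1}\Pi_kv$ and let $n\to\infty$. This gives
$$
\sum_{k\ge1}k^{-1}\|\Pi_kv\|^2\le C|\theta'-\theta|^2 .
$$
For $z>0$ we have $(1-e^{-z})^{-1}\le1+1/z\le(1-e^{-z})+2/z$. Hence
$$
\langle v,(I-P_\delta)^{-1}v\rangle\le\langle v,(I-P_\delta)v\rangle+\frac2\delta\sum_{k\ge1}\frac{\|\Pi_kv\|^2}k\le C\Big(\delta^s+\frac{|\theta'-\theta|^2}\delta\Big).
$$
The exponent in Proposition 7 is therefore at most $C\{T\delta^s/N+1/(N\delta)\}$, which is bounded for the stated $N$ and $\delta$. ∎

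### A.6 Proofs for the threshold model

*Proof of Proposition 10.* Assumption 2 holds by the Bernstein–von Mises theorem. The weights are bounded, and $\theta\mapsto j_\theta(y)$ is smooth and does not vanish on $\Theta$.

*Parts 1 and 2.* Put $b=\Phi^{-1}(\theta)$ and $b'=\Phi^{-1}(\theta')$. Condition on the innovation $Z$ of $P_\delta$ and apply Taylor's formula. Uniformly over $\theta,\theta'\in\Theta$ and $\delta\le1$,
$$
\begin{aligned}
\mathbb P\{\chi_{\theta'}(U')\ne\chi_\theta(U)\}&=\mathbb E\Big|\Phi\big(e^\delta\{b'-\sqrt{1-e^{-2\delta}}\,Z\}\big)-\Phi(b)\Big|\\
&=\mathbb E\big|\theta'-\theta-\Phi'(b)\sqrt{2\delta}\,Z\big|+O(\delta+|\theta'-\theta|^2).
\end{aligned} \tag{16}
$$
With (6), this gives $D(\delta)\sim c_0\sqrt\delta$ and $\mathbb E(\varpi_{\theta'}-\varpi_\theta)^2=O(|\theta'-\theta|)$. In part 1, Assumption 1 therefore holds with $\kappa^2=c_0\sqrt\psi$, and Theorem 3 and Corollary 6 apply.

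In part 2, (6) shows that $\Delta$ differs from $j_{\bar\theta}(Y_1)\{\chi_{\theta_{h'}}(U_{1,1}(n))-\chi_{\theta_h}(U_{1,1}(0))\}$ by $O(T^{-1/2})$, uniformly. By (16), $(T/N)\mathbb E\Delta^2\to V(h'-h,n)$. Now apply Proposition 2(a) with $r=6$, and then Theorem 5.

*Part 3.* We check Assumption 3 with $s=1/2$. Condition (a) follows from (16) and the monotonicity of $D_{y,\theta}$. For centred $g$,
$$
\langle\varpi_\theta,g\rangle=j_\theta(y)\int_0^\theta g(\Phi^{-1}(x))\,\mathrm dx .
$$
The derivative of this expression in $\theta$ is bounded by $C(\|g\|+\sup_{\Phi^{-1}(\Theta)}|g|)$. By the Sobolev inequality on an interval and the Gaussian Poincaré inequality, this is at most $C\|\nabla g\|$, which proves (b).

For (c), choose a smooth function $\Psi_y$ with compact support in $(0,1)$ and $\Psi_y(\theta)=\theta/j_\theta(y)$ on $\Theta$. Then $g_y=\Psi_y'\circ\Phi$ is centred and Lipschitz, and $\langle\varpi_\theta,g_y\rangle=\theta$. Rescaling $g_y$ gives (c).

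The lower bounds now follow from Theorem 9 and Proposition 8, since $\Lambda\asymp T^{1/4}$ under the tuning of [8].

For the upper bound it remains to show that $\mathrm{IF}(f,Q_{\mathrm{ex}})\le C$ with probability tending to one. We use the standard conductance argument; see [1]. Work in the rescaled variable, where $c\le-(\log\widetilde\pi_T)''\le C$ on the support, and let $\upsilon\ge c$ on $[-r,r]$. With probability tending to one, the mode is at distance more than $r$ from the boundary.

Suppose that $|x-x'|\le r/4$. There is an interval of length $r/4$, within distance $r$ of both points, which lies either between them and the mode or within $r/4$ of the mode. Proposals into this interval from $x$ or $x'$ are accepted with probability bounded below. Hence
$$
\sup_E|Q_{\mathrm{ex}}(x,E)-Q_{\mathrm{ex}}(x',E)|\le1-\epsilon
$$
for a constant $\epsilon>0$.

For a set $E$, let $E_1\subset E$ and $E_2\subset E^c$ consist of the points from which the probability of crossing between $E$ and $E^c$ is less than $\epsilon/2$. These two sets are at distance at least $r/4$. Let $E_3$ be the complement of their union. By reversibility, the stationary flow out of $E$ is at least $\epsilon\,\widetilde\pi_T(E_3)/4$.

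A log-concave law $\nu$ on $\mathbb R$ with standard deviation $\varsigma$ satisfies $\int|g-\operatorname{med}g|\,\mathrm d\nu\le C\varsigma\int|g'|\,\mathrm d\nu$ for Lipschitz $g$ [5]. For $\widetilde\pi_T$ we have $\varsigma\le C$ by strong log-concavity. Taking $g(x)=1\wedge\{4r^{-1}\inf_{z\in E_1}|x-z|\}$ gives
$$
\widetilde\pi_T(E_3)\ge c\min\{\widetilde\pi_T(E_1),\widetilde\pi_T(E_2)\}\ge c\big[\min\{\widetilde\pi_T(E),\widetilde\pi_T(E^c)\}-\widetilde\pi_T(E_3)\big].
$$
So the conductance is bounded below. The right spectral gap is at least a constant times the squared conductance [17], and the inefficiency is therefore bounded. ∎

*Proof of Proposition 11.* The variable $\tau$ has density $\delta(4\pi t^3)^{-1/2}e^{-\delta^2/(4t)}$. Since $D$ is bounded and $D(t)\sim c_0\sqrt t$ at zero,
$$
D_1=\mathbb ED(\tau)\sim\frac{c_0\delta}{2\sqrt\pi}\int_{\delta^2}^1\frac{\mathrm dt}t=\frac{c_0}{\sqrt\pi}\,\delta\log\frac1\delta .
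$$
Because $S_\delta^2=S_{2\delta}$, we have $D_2/D_1\to2$. Assumption 1 holds with the stated $\kappa^2$, as $\sqrt T/N\to0$. Theorem 3 and Corollary 6 give the two limit statements.

The same calculation with $D_{y,\theta}(t)\le C(\sqrt t\wedge1)$ gives $D^*\le CT^{-1/2}\log T$. To bound $G^*$, put $\eta=A/\sqrt T$ and $v=\varpi_{\theta'}-\varpi_\theta$, where $|\theta'-\theta|\le\eta$. By (6), $|v|\le C(\mathbb I_J+\eta)$ for an interval $J$ of length at most $C\eta$.

For $t\le1$ we have $P_t(u,J)\le1\wedge C\eta t^{-1/2}$. Since $v$ is centred, we also have $\langle v,P_tv\rangle\le e^{1-t}\langle v,P_1v\rangle$ for $t\ge1$. Thus
$$
\langle v,P_tv\rangle\le C(\eta\wedge\eta^2t^{-1/2})\quad(t\le1),\qquad\langle v,P_tv\rangle\le C\eta^2e^{-t}\quad(t\ge1).
$$
It follows that
$$
\sum_{k\ge1}\frac{\|\Pi_kv\|^2}{\sqrt k}=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}\langle v,P_tv\rangle\,\mathrm dt\le C\eta^2\log\frac1\eta .
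$$
Using $(1-e^{-z})^{-1}\le1+1/z$ and $\|v\|^2\le C\eta$, we obtain
$$
G^*\le C\Big(\eta+\frac{\eta^2}\delta\log\frac1\eta\Big)\le CT^{-1/2}\log T .
$$
So $T(D^*+2G^*)/N$ is bounded. When $\lambda>0$, Proposition 7 and the bound on $\mathrm{IF}(f,Q_{\mathrm{ex}})$ proved above give $\mathrm{CT}\le CTN\le CT^{3/2}\log T$ with probability tending to one. ∎
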